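# Statistical Model Checking for Unbounded Temporal Properties: Faster Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study statistical model checking of reachability and LTL in a finite Markov chain whose states can be observed, given only a lower bound $p$ on its positive transition probabilities. Daca, Henzinger, Křetínský and Petrov detect a bottom strongly connected component (BSCC) on a single run, with error $\delta$, by demanding a number of visits per state that grows linearly with the number of false candidates. We show that $O((\log(1/\delta)+\log\log t)/p)$ visits suffice at time $t$, and that the iterated logarithm cannot be removed. We then estimate the probability of the property, with precision $\varepsilon$ and error $\alpha$, in
$$O\big((H/\varepsilon^2+D/\varepsilon)\log(1/\alpha)+D\log\log(16+pH)\big)$$
expected simulation steps. Here $H$ is the root mean square time a run takes to reveal its BSCC, and $D$ is the largest expected time to visit each state of a BSCC $\lceil 1/p\rceil$ times. The algorithm knows neither quantity. The factor multiplying $1/\varepsilon^2$ thus no longer depends on the bound $p$. The first two terms are optimal in the worst case when $D=O(H/p)$, and the third is necessary on an explicit family of chains.

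## 1 Introduction

Statistical model checking (SMC) infers the probability of a property from simulation runs. For an unbounded property no run length can be fixed in advance, so the checker has to decide when a run has shown everything relevant. Daca et al. [1] made this decision using only a lower bound $p$ on the transition probabilities. They track the set of states in which the run appears to be trapped, called its *candidate*. The $i$th candidate is accepted once each of its states has been left about $(i+\log(1/\delta))/p$ times. Their main theorem [1, Theorem 1] says that the accepted set is a BSCC with probability at least $1-\delta$.

This method has two costs. Every false candidate makes the final test longer, and the final test is repeated on every run of the statistical experiment.

**Our contribution** is to reduce both costs under the same assumptions, and to prove that what remains is needed.

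- We give a BSCC detector with the same error guarantee, in which the number of candidates is replaced by an iterated logarithm of the elapsed time (Theorem 1).
- We give an SMC algorithm that tests for BSCCs on only $O(\varepsilon^{-1}\log(1/\alpha))$ runs in expectation (Theorem 2).
- We prove lower bounds for both tasks (Theorem 3). On infinitely many chains of a fixed family, our detector is within a factor $(1+o(1))/(1-2\delta)$ of any given detector with error $\delta\le1/4$.

Table 1 compares the running times. As in [1], $R$ is the expected time to enter a BSCC, $B$ is the largest size of a BSCC, and $T$ is the largest expected hitting time inside one. Further, $L\le T$ is the largest expected return time, and $\operatorname{llog}x=\ln\ln(16+x)$.

**Table 1.** Expected number of steps, up to absolute constants.

| | One run, error $\delta$ | Whole analysis |
|---|---|---|
| [1, Theorem 6] | $(R+B+\log\frac1\delta)\,\frac{BT}{p}$ | the same with $\delta=\varepsilon/2$, times $\Omega(\varepsilon^{-2}\log\frac1\alpha)$ runs in the worst case |
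| here | $R+T\log 2B+\frac Lp(\log\frac1\delta+\operatorname{llog}L)$ | $(\frac H{\varepsilon^2}+\frac D\varepsilon)\log\frac1\alpha+D\operatorname{llog}(pH)$ |

**Example 1.** Fix $p$ and $\delta$. Take a row of $n$ states, each of which loops or advances with probability $1/2$, followed by a deterministic cycle of $n$ states. A run meets about $n/2$ false candidates, so the rule of [1] asks for $\Omega(n)$ laps of the cycle. Giving the $i$th candidate the error budget $\delta/(2i^2)$ would still require $\Omega(\log n)$ laps. Our rule takes $O(\log\log n)$ laps.

Now fix $\alpha$, and take a chain that moves to an absorbing state in one step and reaches the goal with probability near $1/2$. Certifying every run that misses the goal costs $\Omega(1/(p\varepsilon^2))$ steps in total. Our algorithm takes $O(1/\varepsilon^2+1/(p\varepsilon))$ steps, however many absorbing states there are. △

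The problem we solve is the following.

**Input:** access to runs of an unknown finite Markov chain, started from its initial distribution; the bound $p$; a reachability or LTL property; and $\varepsilon,\alpha\in(0,1/2]$.

**Output:** a number that, with probability at least $1-\alpha$, is within $\varepsilon$ of the probability of the property.

Comparing an $(\varepsilon/2)$-precise output with a threshold solves the hypothesis testing problem of [1,2].

**Related work.** Earlier methods for unbounded properties need the topology, an eigenvalue, or the number of states [3,4]. The candidates of [1] have since been used to enforce $\omega$-regular properties, again with a threshold linear in the index of the candidate [5], and to compute confidence scores for runtime monitors [6]. Model-based SMC [7,8,9] estimates individual transitions and divides its error budget among them. Our bounds do not involve the number of states or transitions. The sound SMC procedures of [10] assume single-state BSCCs for reachability probabilities. We know of no earlier work that obtains the bounds of Table 1 or the lower bounds of Section 5.

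Several of our tools are classical. Doubling checkpoints are used in Brent's cycle detection [11]. Spreading an error budget over geometric epochs is standard in sequential statistics [12], and our iterated-logarithm lower bound is in the spirit of Farrell's [13]. Section 3.3 uses multilevel Monte Carlo [14], which has been applied to truncation horizons in [15] and to SMC of hybrid systems in [16]. Multiple cover times such as $D$ are studied in [17,18]. The main new ingredient is a way to find and certify a sufficient horizon from $p$ alone, at optimal cost.

## 2 Preliminaries

A Markov chain $\mathcal M=(S,\mathbf P,\mu)$ has a finite state set, a transition matrix and an initial distribution. We assume that all states are reachable and that every positive entry of $\mathbf P$ is at least a known $p\in(0,1/2]$. As in [1], $\mu$ is unrestricted. Put
$$k=\lceil1/p\rceil,\qquad \lambda=-\ln(1-p)\in[p,2p].$$

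Our algorithms can start a new run $X_0X_1\cdots$ or extend the current one. Their *cost* is the number of states generated. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The function $\operatorname{llog}$ is increasing, concave and at least $1$.

**Definition 1 (Candidate [1]).** If $X_t$ does not occur among $X_0,\dots,X_{t-1}$, let $K_t=\emptyset$. Otherwise, let $K_t$ be the strongly connected component of $X_t$ in the graph traced by $X_0\cdots X_t$.

The run *changes* at time $u$ if $X_u\notin K_{u-1}$. If it does not change, then $K_u=K_{u-1}$. The *settling time* is
$$\theta=\min\{t: K_t\text{ is a BSCC of }\mathcal M\}\ge 1.$$
It is almost surely finite and is the time of the last change. We call the run *settled* at $t$ if $\theta\le t$. An algorithm cannot observe whether this is so. We write
$$q(t)=\mathbb P[\theta>t],\qquad H=(\mathbb E\,\theta^2)^{1/2}.$$

Let $D\ge k$ be the maximum, over states $s$ lying in a BSCC, of the expected time from $s$ until every state of that BSCC has been left $k$ times. In the definition of $T$ we count only positive times, so that return times are included.

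## 3 Solution for reachability

Let $G$ be the set of goal states. We make these states absorbing, which a simulator can do on the fly, and all parameters refer to the resulting chain. Put $f(K)=1$ if $K\cap G\ne\emptyset$, and $f(K)=0$ otherwise. Then $\mathbb P[\Diamond G]=\mathbb E f(K_\theta)$.

We first detect a BSCC on one run. Next we use the detector to find a time by which most runs have settled. Finally we estimate $\mathbb Ef(K_\theta)$ from runs truncated at that time.

### 3.1 BSCC detection

We test candidates only at prescribed times, so the number of candidates between two tests is irrelevant.

**Definition 2 (Check).** The *$n$-check at time $t$* extends the run until one of two things happens. It *fails* at the first change after $t$. It *passes* if, without such a change, $K_t\neq\emptyset$ and every state of $K_t$ has been left $n$ times since time $t$. Its *duration* is the number of steps it takes.

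Part (a) of the next lemma is [1, Lemma 1], applied at a fixed time.

**Lemma 1.** Condition on $X_0\cdots X_t$ and consider the $n$-check at time $t$.

(a) If $\theta>t$, the check ends by time $\theta$ and passes with probability at most $(1-p)^n$.

(b) If $\theta\le t$, it passes almost surely. If moreover $n\le gk$ for an integer $g$, then at any moment during the check its conditional expected remaining duration is at most $gD$.

*Proof.* (a) There is a change at time $\theta$, so the check ends by then. If $K_t=\emptyset$, it fails. Otherwise $K_t$ is strongly connected but is not a BSCC, so some $s\in K_t$ has a transition leaving $K_t$. The prefix determines such an $s$. To pass, the next $n$ departures from $s$ must all avoid that transition.

(b) No change occurs, and all states of $K_t$ recur. The check is over after $g$ further stages, in each of which every state is left $k$ times. Each stage has conditional expected length at most $D$. ∎

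The following estimate uses Kac's moment argument and is included for completeness.

**Lemma 2.** From any state of a BSCC, the expected time until each of its states has been left $n$ times is at most $2nL+2T\ln 2B$. Consequently $D=O(L/p+T\log2B)$ and $\mathbb E\theta=O(R+T\log2B)$.

*Proof.* Fix a state $s$ of the BSCC and let $\xi$ be the first positive time at $s$. For integers $r\ge1$ we have $\xi^r\le r\sum_{u=0}^{\xi-1}(\xi-u)^{r-1}$. By the Markov property,
$$\mathbb E_x\xi^r\le r\,\mathbb E_x\xi\cdot\max_y\mathbb E_y\xi^{r-1},$$
where $x,y$ range over the BSCC. Induction gives $\mathbb E_x\xi^r\le r!\,T^{r-1}\mathbb E_x\xi$, and hence $\mathbb E_xe^{\xi/2T}\le1+\mathbb E_x\xi/T$. This is at most $2$ for every $x$, and at most $e^{L/T}$ for $x=s$.

The time $\rho_s$ needed for $n$ departures from $s$ is at most one hitting time plus $n$ return times. Therefore $\mathbb E\exp(\max_s\rho_s/2T)\le2Be^{nL/T}$, and Jensen's inequality gives the first claim. The bound on $D$ is the case $n=k$. Finally, a run is settled once it has entered a BSCC, visited all its states, and returned to the state of entry. ∎

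Let $w_j=(j+3)\ln^2(j+3)$. Then $\sum_{j\ge1}1/w_j\le\int_3^\infty\frac{dx}{x\ln^2x}<1$.

> **Algorithm 1.** Detect$(t_1,\delta)$
>
> Put $t_j=2^{j-1}t_1$ and $k_j=\lceil\lambda^{-1}\ln(w_j/\delta)\rceil$. Start a new run, set $j\leftarrow1$, and repeat:
> 1. Extend the run to time $t_j$ and perform the $k_j$-check at $t_j$.
> 2. If it passes, return $K_{t_j}$.
> 3. If it fails at time $u$, set $j$ to the least index with $t_j\ge u$.

**Theorem 1.** Let $t_1\ge k$ be an integer and $\delta\in(0,1/2]$. Algorithm 1 terminates almost surely, and its final index $J$ has the following properties.

(a) $\mathbb P[\theta>t_J]\le\delta\,q(t_1)$. In particular, the returned set is a BSCC with probability at least $1-\delta$.

(b) $t_J\le\max(t_1,2\theta)$ and $J\le2+\log_2(1+p\theta)$.

(c) For $t_1=k$, the expected cost is
$$O\Big(R+T\log2B+\frac Lp\big(\log\tfrac1\delta+\operatorname{llog}L\big)\Big).$$

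*Proof.* Every check ends almost surely, and failures occur only at times $u\le\theta$. So every index $j\ge2$ that the algorithm uses satisfies $2^{j-2}t_1=t_{j-1}<\theta$. This proves termination and (b).

For (a), Lemma 1(a) and the union bound give
$$\mathbb P[\theta>t_J]\le\sum_jq(t_j)(1-p)^{k_j}\le q(t_1)\sum_j\delta/w_j\le\delta\,q(t_1).$$

For (c), the last check either ends by time $\theta$ or starts on a settled run. A check that starts on a settled run is the last one, and Lemma 2 bounds its conditional expected duration. Together with (b), this bounds the expected cost by
$$1+k+3\,\mathbb E\theta+2L\,\mathbb Ek_J+2T\ln2B.$$
By (b) and Jensen's inequality, $\mathbb Ek_J=O\big((\log(1/\delta)+\operatorname{llog}x)/p\big)$, where $x=p\,\mathbb E\theta$.

If $x\le L^2$, then $\operatorname{llog}x=O(\operatorname{llog}L)$. Otherwise $L\operatorname{llog}x\le\sqrt x\operatorname{llog}x=O(x)$. In both cases $(L/p)\operatorname{llog}x=O((L/p)\operatorname{llog}L+\mathbb E\theta)$, and Lemma 2 completes the proof. ∎

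The hypothesis tests of [1] use their detector only through its error bound. Algorithm 1 can therefore replace it there, with the cost per run given by (c).

### 3.2 Finding a horizon

We now look for a time $t$ with $q(t)\le\varepsilon/2$. Testing one given $t$ takes about $1/\varepsilon$ checks. Testing $t=1,2,4,\dots$ in turn would pay for these checks repeatedly, and would need a union bound over the attempts. Instead we guess a horizon with constant success probability and then verify it.

The guess exploits the factor $q(t_1)$ in Theorem 1(a): the detector errs rarely even relative to the probability of being unsettled. Put $g_j=\lceil\ln(4w_j)\rceil=O(\log(j+1))$. For $\delta=1/4$ we have $k_j\le g_jk$.

> **Algorithm 2.** Guess$(\varepsilon)$
>
> Set $h\leftarrow k$. Repeat $m=\lceil512/\varepsilon\rceil$ times:
> 1. Call Detect$(h,1/4)$. Let $j$ be its final index and $c$ the duration of its last check.
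> 2. Set $h\leftarrow2^{j-1}h+\lceil\varepsilon c/g_j\rceil$.
>
> Return $h$.

The term $\varepsilon c/g_j$ serves only efficiency. A slow check raises the horizon, and this prevents the iterated logarithm from being paid many times.

**Lemma 3.** The output $\hat h$ of Algorithm 2 satisfies $\mathbb P[q(\hat h)\le\varepsilon/16]\ge1/2$ and $\mathbb E\hat h=O(H/\varepsilon+D)$. The expected cost is $O(H/\varepsilon^2+D/\varepsilon+D\operatorname{llog}(pH))$.

*Proof.* **Success probability.** Consider a round that starts with horizon $h$, where $q(h)>0$. Let $h^+$ be the least integer with $q(h^+)\le q(h)/2$. Then $\mathbb P[\theta\ge h^+]>q(h)/2$. By Theorem 1(a), the new horizon is below $\theta$ with probability at most $q(h)/4$. So with probability at least $q(h)/4$, the new horizon is at least $h^+$ and the value of $q$ at least halves.

Imagine that the loop runs forever. The horizon never decreases, so the expected number of rounds starting with $q(h)\in(2^{-b-1},2^{-b}]$ is at most $8\cdot2^b$. Summing over the integers $b\ge0$ with $2^b<16/\varepsilon$, the expected number of rounds starting with $q(h)>\varepsilon/16$ is below $256/\varepsilon$. Markov's inequality gives the first claim.

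**Size of the output.** Let round $i$ turn the horizon $h_{i-1}$ into $h_i$. Let $\theta_i$, $j_i$ and $c_i$ be its settling time, final index and last duration, and put $\gamma_i=g_{j_i}$. By Theorem 1(b),
$$h_i\le h_{i-1}+2\theta_i+1+\varepsilon c_i/\gamma_i.$$

If the last check starts on an unsettled run, then $c_i\le\theta_i$. A check that starts on a settled run is necessarily the last one. In that case $j_i$ is determined when the check starts, and Lemma 1(b) bounds the conditional mean of $c_i$ by $\gamma_iD$. Hence $\mathbb E[c_i/\gamma_i]\le H+D$, and
$$\mathbb E\hat h\le k+m\big(2H+1+\varepsilon(H+D)\big)=O(H/\varepsilon+D).$$

**Cost.** The cost is at most $m(\hat h+1)+\sum_ic_i$. The first term has mean $O(H/\varepsilon^2+D/\varepsilon)$. Last checks that start on unsettled runs contribute at most $mH$ in expectation. It remains to bound the last checks that start on settled runs. Call round $i$ *special* if $h_{i-1}<\varepsilon D$ and $j_i\ge2$. This too is determined when such a check starts.

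Consider first the rounds that are not special. Since $h_i\ge2^{j_i-1}h_{i-1}$, the sum of $j_i-1$ over these rounds is at most $\max\{0,\log_2(\hat h/(\varepsilon D))\}\le\hat h/(\varepsilon D)$. As $\gamma_i=O(j_i)$, their $\gamma_i$ sum to $O(m+\hat h/(\varepsilon D))$. By Lemma 1(b), their expected contribution is $O(mD+\mathbb E\hat h/\varepsilon)$, which is within the claimed bound.

For the special rounds, put $\Gamma=\max_i\gamma_i$ and distinguish two cases.

- If $c_i\le\gamma_iD$, then $c_i\le\Gamma\min(D,h_i/\varepsilon)$. The value $h_i$ at least doubles from one special round to the next, and all special rounds but the last have $h_i<\varepsilon D$. So these rounds contribute at most $3D\Gamma$ in total.
- If $c_i>\gamma_iD$, then $h_i>\varepsilon D$. So at most one special round is of this kind. Apply Lemma 1(b) after $\lfloor\gamma_iD\rfloor$ steps of the check. Given that it is still running then, its expected total duration is at most $2\gamma_iD$. The expected contribution of this case is therefore at most $2D\,\mathbb E\Gamma$.

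Finally, Theorem 1(b) gives $\Gamma=O(\operatorname{llog}(p\sum_i\theta_i))$. By Jensen's inequality,
$$\mathbb E\Gamma=O(\operatorname{llog}(mpH))=O(\operatorname{llog}(pH)+1/\varepsilon).\qquad∎$$

> **Algorithm 3.** Horizon$(\varepsilon,\alpha)$
>
> For $a=1,2,\dots$:
> 1. Set $t\leftarrow$ Guess$(\varepsilon)$ and $n_a\leftarrow\lceil32\,\varepsilon^{-1}\ln(2^{a+1}/\alpha)\rceil$.
> 2. Perform the $k$-check at time $t$ on each of $n_a$ new runs.
> 3. If at most $\varepsilon n_a/8$ of these checks fail, return $t$.

**Lemma 4.** Algorithm 3 terminates almost surely. Its output satisfies $\mathbb P[q(t)>\varepsilon/2]\le\alpha/2$ and $\mathbb Et=O(H/\varepsilon+D)$. Its expected cost is
$$O\big((H/\varepsilon^2+D/\varepsilon)\log(1/\alpha)+D\operatorname{llog}(pH)\big).$$

*Proof.* By Lemma 1, a $k$-check at $t$ fails with a probability $x$ between $(1-1/e)\,q(t)$ and $q(t)$. If $q(t)>\varepsilon/2$, then $x>\varepsilon/4$. By the Chernoff bound, attempt $a$ then returns $t$ with probability at most $e^{-xn_a/8}\le\alpha2^{-a-1}$. These probabilities sum to at most $\alpha/2$.

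If $q(t)\le\varepsilon/16$, Markov's inequality shows that $t$ is returned with probability at least $1/2$. By Lemma 3, each attempt therefore succeeds with probability at least $1/4$. The attempts use independent runs, so attempt $a$ takes place with probability at most $(3/4)^{a-1}$. In particular, $\mathbb Et\le4\,\mathbb E\hat h$.

If attempt $a$ takes place, its expected cost is that of Guess plus at most $n_a(\mathbb E\hat h+1+H+D)$. Since $n_a=O((a+\log(1/\alpha))/\varepsilon)$, summing over $a$ gives the claim. ∎

### 3.3 Estimation with a given horizon

Simulating $1/\varepsilon^2$ runs up to the horizon would be wasteful, because most runs settle much earlier. We split the target into differences and sample the late ones less often.

Given $t\ge2$, let $d$ be the least integer with $2^d\ge t$. Put $u_0=0$, and for $1\le i\le d$ put
$$u_i=2^i,\qquad\Delta_i=f(K_{u_i})-f(K_{u_{i-1}}),\qquad\eta_i=\mathbb P[\Delta_i\ne0].$$
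Since $f(K_0)=0$, we have $\sum_i\Delta_i=f(K_{u_d})$. One sample of $\Delta_i$ costs $u_i+1$ steps. Markov's inequality for $\theta^2$, and $H\ge1$ in the case $i=1$, give
$$\eta_i\le q(u_{i-1})\le\min(1,4H^2/u_i^2).\tag{1}$$

> **Algorithm 4.** Estimate$(t,\varepsilon)$
> 1. Put $n=\lceil1/\varepsilon\rceil$. For each $i$, draw $n$ samples of $\Delta_i$ from new runs, and let $z_i$ be the number of nonzero ones.
> 2. Put $y_i=(z_i+1)/n$, $s_i=\sqrt{y_iu_i}$, $\sigma=\sum_is_i$ and $N_i=\lceil16\,\sigma s_i/(\varepsilon^2u_i)\rceil$.
> 3. For each $i$, average $N_i$ new samples of $\Delta_i$. Return the sum of these averages.

**Lemma 5.** For fixed $t$, the output of Algorithm 4 has mean $\mathbb Ef(K_{u_d})$ and variance at most $\varepsilon^2/16$. The expected cost is $O(H/\varepsilon^2+t/\varepsilon)$.

*Proof.* Given $z_1,\dots,z_d$, the output has the stated mean, and its variance is at most
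$$\sum_i\frac{\eta_i}{N_i}\le\frac{\varepsilon^2}{16}\sum_i\frac{\eta_i}{y_i}\cdot\frac{s_i}\sigma.$$
The $z_i$ are independent binomial variables, and
$$\mathbb E[\eta_i/y_i]=\tfrac n{n+1}\big(1-(1-\eta_i)^{n+1}\big)\le1.$$
With the other counts fixed, $\eta_i/y_i$ is nonincreasing in $z_i$, while $s_i/\sigma$ is nondecreasing. Two such functions have nonpositive covariance. So the $i$th product has expectation at most $\mathbb E[s_i/\sigma]$, and these expectations sum to $1$. This proves the variance bound.

The cost is $O(\sum_i(n+N_i)u_i)=O(t/\varepsilon+\sigma^2/\varepsilon^2)$. By Minkowski's inequality and (1),
$$(\mathbb E\sigma^2)^{1/2}\le\sum_i\sqrt{u_i(\eta_i+\varepsilon)}\le\sum_i\sqrt{u_i}\min\Big(1,\frac{2H}{u_i}\Big)+\sum_i\sqrt{\varepsilon u_i}=O\big(\sqrt H+\sqrt{\varepsilon t}\big).$$
The last step sums geometric series, splitting the first one at $u_i=2H$. ∎

**Theorem 2.** Let $\varepsilon,\alpha\in(0,1/2]$, and let $r$ be the least odd integer with $r\ge8\ln(2/\alpha)$. Compute $t\leftarrow$ Horizon$(\varepsilon,\alpha)$ and return the median of $r$ independent calls of Estimate$(t,\varepsilon)$. With probability at least $1-\alpha$, the result is within $\varepsilon$ of $\mathbb P[\Diamond G]$. The expected cost is
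$$O\Big(\Big(\frac H{\varepsilon^2}+\frac D\varepsilon\Big)\log\frac1\alpha+D\operatorname{llog}(pH)\Big).$$

*Proof.* By Lemma 4, $q(t)\le\varepsilon/2$ except with probability $\alpha/2$. For such a $t$,
$$|\mathbb Ef(K_{u_d})-\mathbb Ef(K_\theta)|\le q(u_d)\le\varepsilon/2.$$
By Lemma 5 and Chebyshev's inequality, each call deviates from its mean by more than $\varepsilon/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-r/8}\le\alpha/2$.

The expected cost is that of Lemma 4 plus $O(r(H/\varepsilon^2+\mathbb Et/\varepsilon))$, where $\mathbb Et=O(H/\varepsilon+D)$. ∎

## 4 Extension to linear temporal logic

We use the standard reduction [19], as does [1]. For an LTL formula $\varphi$, take a deterministic Rabin automaton $\mathcal A$ for $\varphi$ and form the product chain $\mathcal M\otimes\mathcal A$. The product can be simulated on the fly, and its positive transition probabilities are at least $p$. The probability of $\varphi$ equals the probability that the product reaches a BSCC satisfying the Rabin condition. Whether a set satisfies this condition can be read off from its states.

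**Corollary 1.** Theorem 2 holds for the probability of any LTL or $\omega$-regular property, with $H$ and $D$ taken in the product with a deterministic Rabin automaton for the property.

*Proof.* Let $f(K)=1$ if $K$ is nonempty and satisfies the Rabin condition, and $f(K)=0$ otherwise. Section 3 used only that $f$ is a computable $\{0,1\}$-valued function with $f(\emptyset)=0$. ∎

## 5 Lower bounds

In this section $p,\varepsilon,\alpha\le1/4$. A *test* is an algorithm that halts almost surely on every finite chain whose positive transition probabilities are at least $p$. It must answer YES with probability at least $1-\alpha$ if $\mathbb P[\Diamond G]\ge\frac12+\varepsilon$, and NO with probability at least $1-\alpha$ if $\mathbb P[\Diamond G]\le\frac12-\varepsilon$. Tests may be randomised, remember everything they see, and interleave their runs.

We first bound the chance of overlooking a transition.

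**Lemma 6.** Let $s$ have a single successor $s'$ in $\mathcal M$. Let $\mathcal M'$ have the same initial distribution and the same transitions from all states of $\mathcal M$, except that $s$ moves to $s'$ with probability $1-p$ and to a different state with probability $p$. Let $V$ count the departures from $s$ that an algorithm observes. If $A$ is a set of halting executions possible in $\mathcal M$ and $x=\mathbb P_{\mathcal M}[A]>0$, then
$$\mathbb P_{\mathcal M'}[A]\ge x\exp(-\lambda\,\mathbb E_{\mathcal M}V/x).$$

*Proof.* Fix the random choices of the algorithm. Passing from $\mathcal M$ to $\mathcal M'$ multiplies the probability of each execution in $A$ by $(1-p)^V$. Thus $\mathbb P_{\mathcal M'}[A]=x\,\mathbb E_{\mathcal M}[e^{-\lambda V}\mid A]$. Apply Jensen's inequality and $\mathbb E_{\mathcal M}[V\mid A]\le\mathbb E_{\mathcal M}V/x$. ∎

Let $\mathcal M_n$ consist of directed cycles $C_1,\dots,C_n$ with $|C_i|=2^i$, and let it start in the first state of $C_1$. For $i<n$, the last state of $C_i$ moves to the first state of $C_{i+1}$ with probability $p$, and closes its own cycle otherwise. All other moves are deterministic, and no goal is reachable. Let $\mathcal M_n^+$ be the same chain, except that the last state of $C_n$ moves to an absorbing goal with probability $p$.

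**Theorem 3.** Let $p,\varepsilon,\alpha\le1/4$.

(a) For all integers $h\ge\ell\ge1$ there is a chain with $H\le h+1$ and $D\le\ell k$ on which every test has expected cost
$$\Omega\Big(\Big(\frac h{\varepsilon^2}+\frac{\ell k}\varepsilon\Big)\log\frac1\alpha\Big).$$

(b) For every test and every $N$, at least half of the indices $n\in\{1,\dots,N\}$ are such that the expected cost on $\mathcal M_n$ is at least
$$(1-2\alpha)\,\frac{2^n}\lambda\,\ln\frac{(1-2\alpha)N}{2\alpha}.$$
The same holds, with $\alpha=\delta$, for every single-run BSCC detector that halts almost surely and has error at most $\delta\le1/4$ on all chains obeying the bound $p$.

*Proof.* (a) It suffices to give one chain for each of the two terms.

For the first term, take a path of $h$ states. Its last state moves to an absorbing goal with probability $\frac12-\varepsilon$, and to an absorbing sink otherwise. Here $H=h+1$ and $D=k$. A test must distinguish this final coin from one with bias $\frac12+\varepsilon$. By Wald's bound [20], a sequential test with both errors at most $\alpha$ needs in expectation at least $(1-2\alpha)\ln\frac{1-\alpha}\alpha$ tosses divided by the relative entropy of the two coins. That entropy is $O(\varepsilon^2)$, and each toss costs at least $h$ steps.

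For the second term, let the chain start in an absorbing goal with probability $\frac12-\varepsilon$. Divide the remaining initial probability evenly among the first states of $\lfloor1/(4\varepsilon)\rfloor$ disjoint deterministic cycles of length $\ell$. Here $H\le\ell$ and $D=\ell k$, and each cycle has probability at least $2\varepsilon$.

Give the last state of any one cycle an exit to the goal with probability $p$. This changes the correct answer from NO to YES. Apply Lemma 6 to the executions that answer NO, for which $x\ge1-\alpha$. It shows that, in the original chain, the expected number of departures from this state is at least $\frac{1-\alpha}\lambda\ln\frac{1-\alpha}\alpha$. Each departure completes a lap of $\ell$ steps. Summing over the cycles gives $\Omega(\ell k\,\varepsilon^{-1}\log(1/\alpha))$.

(b) Let $A_n$ be the set of executions possible in $\mathcal M_n$ that see a state of $C_n$ and answer NO. Executions that never see $C_n$ have the same probability in $\mathcal M_n$ as in $\mathcal M_n^+$, where NO is wrong. Hence $x_n=\mathbb P_{\mathcal M_n}[A_n]\ge1-2\alpha$.

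The sets $A_1,\dots,A_N$ are disjoint, because $C_n$ is the last cycle seen by an execution in $A_n$. All these executions give the wrong answer on $\mathcal M_N^+$. Therefore $\sum_{n\le N}\mathbb P_{\mathcal M_N^+}[A_n]\le\alpha$, and at least half of the terms are at most $2\alpha/N$.

For such an $n$, apply Lemma 6 to $\mathcal M_n$ and $\mathcal M_N^+$, with $s$ the last state of $C_n$. It gives
$$\mathbb E_{\mathcal M_n}V\ge\frac{x_n}\lambda\ln\frac{x_nN}{2\alpha}\ge\frac{1-2\alpha}\lambda\ln\frac{(1-2\alpha)N}{2\alpha}.$$
Each departure from $s$ completes a lap of $2^n$ steps, which proves the bound.

Given a detector, answer YES exactly when its run has visited the goal. This answer has error at most $\delta$ on all the chains $\mathcal M_n$ and $\mathcal M_n^+$, which is all that the argument used. ∎

## 6 Discussion and conclusion

We compare the upper and lower bounds. On $\mathcal M_n$, the settling time is $2^n+\sum_{i<n}2^iZ_i$, where the $Z_i$ are independent geometric variables with mean $1/p$. Hence $H$ and $D$ are both $\Theta(2^n/p)$.

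**Detection.** On $\mathcal M_n$ we have $p\,\mathbb E\theta\le2^{n+1}$, so Theorem 1(b) with $t_1=k$ gives $\mathbb EJ\le n+4$. A last check that starts on a settled run takes exactly $2^nk_J$ steps. Since $\ln w_j$ is concave in $j$, the expected cost of Algorithm 1 is at most
$$\frac{2^n}\lambda\Big(\ln\frac n\delta+O(\operatorname{llog}n)\Big).$$
By Theorem 3(b), every detector with error $\delta\le1/4$ needs at least $(1-2\delta)\frac{2^n}\lambda\ln\frac n{4\delta}$ steps for infinitely many $n$. The ratio of the two bounds tends to $1/(1-2\delta)$. As $L=2^n$, this identifies both the iterated logarithm and, up to that factor, its coefficient.

**Model checking.** Theorem 3(a) shows that the first two terms of Theorem 2 are optimal in the worst case over chains with given bounds on $H$ and $D$, throughout the range $k\le D=O(H/p)$. Theorem 3(b) shows that every test needs $\Omega(D\operatorname{llog}(pH))$ steps on infinitely many of the chains $\mathcal M_n$. So none of the three terms can be dropped. We have proved the third necessary only on this family, where $H=\Theta(D)$, and we do not claim optimality on every individual chain.

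**Conclusion.** With only a lower bound on the transition probabilities, BSCC detection needs just an iterated-logarithmic allowance for false candidates. Moreover, the cost of certifying BSCCs grows as $1/\varepsilon$, although the estimate itself requires $1/\varepsilon^2$ runs. Our bounds count simulation steps. We have not optimised the constants or run experiments, and the algorithms store visited states, as do those of [1]. Corresponding bounds for mean payoff remain to be found.
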